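\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Personalization Makes Fair VR Caching Cheaper to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge cache spares a virtual reality (VR) user the backhaul delay only if it holds the entire requested field of view (FOV). This paper asks how many requests each of $B$ base stations (BSs) must observe to learn a min-max fair caching strategy to accuracy $\epsilon$, when the frame has $F$ tiles and the capacity may never be exceeded. With one cache per BS, the answer is $\Theta(\epsilon^{-3}\log(1+\epsilon F^{1/4})+\epsilon^{-2}\log B)$. The same holds for a shared random choice of cache. A single cache common to $B\ge2$ BSs, although it is the smallest of the three models, needs $B\epsilon^{-3}\log(1+\epsilon\sqrt F/B)+\epsilon^{-2}\log B$ requests per BS, up to a factor $O(\log^2(1/\epsilon))$. On fine tilings, giving up personalization therefore multiplies the data needed at a BS by the size of the network. No such effect exists in agnostic binary classification. For fixed $B$ and $\epsilon$, all three rates are logarithmic in $F$, whereas bounds based on uniform convergence require order $\sqrt F$ requests.
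\end{abstract}

\section{Introduction}
A $360^\circ$ video is stored as a grid of tiles, of which a virtual reality (VR) headset displays one block, the field of view (FOV). Base stations (BSs) learn from past requests which tiles to cache. Viewing habits differ between cells, so a strategy that is good on average may serve some BSs badly.

Caches for tiled video have been studied through viewing traces~\cite{carlsson} and reinforcement learning~\cite{maniotis}. Tharakan and Fischione~\cite{source} combine the fair objective of agnostic federated learning~\cite{mohri} with a separate caching model for each BS. They state a probably approximately correct (PAC) bound in terms of Rademacher complexity, and motivate personalization by its better fit to heterogeneous demand. Their formulation suggests a different question: \emph{does personalization make the fair objective harder or easier to learn?} One might expect $B$ caches to need more data than one.

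We show that the opposite holds when a request counts as a hit only if its whole FOV is cached. Suppose that the number of tiles satisfies $F\ge(B/\epsilon)^5$. Then fair personalized caches are learned to accuracy $\epsilon$ from $\Theta(\epsilon^{-3}\log F)$ requests per BS, while a fair common cache needs $\Omega(B\epsilon^{-3}\log F)$. This is so even though the common cache is compared only with the best common cache. Letting the network time-share between common caches removes the factor $B$. We determine the rates outside this regime as well.

The closest earlier results concern min-max learning over $B$ distributions. For binary classes of VC dimension $d$, the optimal total sample size is $\widetilde\Theta((d+B)/\epsilon^2)$ for randomized predictors~\cite{zhang,peng}. Proper deterministic predictors can need $\Omega(dB/\epsilon^2)$ in total~\cite{zhang}, and derandomization is computationally hard~\cite{larsen}. In that setting, however, $O((d+\log B)/\epsilon^2)$ samples \emph{per distribution} always suffice. Fairness thus adds only a logarithmic term to the cost of learning one distribution, whereas here it multiplies that cost by $B$.

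Requests that must be served whole also appear in file-bundle caching~\cite{qin}, which is analyzed through competitive ratios. They appear in conformal subgraphs~\cite{gollapudi} too, where the size constraint is relaxed and sampling is handled by uniform convergence. For a single BS, our problem is an instance of estimating the maximum~\cite{emx}. Learning without uniform convergence is known to be possible in such general settings~\cite{sss}.

Our main tool is a geometric lemma. The boundary of a cache can be rounded outward to a shape with a short description, and the extra tiles can be paid for by evicting a few rectangles. With one request distribution, one eviction suffices. A common cache must find evictions that are cheap for every BS at once. The remaining ingredients are known techniques: chaining with variance penalties~\cite{audibert,maurer}, rounding at a vertex of a linear program~\cite{lst}, and testing lower bounds~\cite{tsybakov}.

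\section{System Model and Problem Formulation}
Fix $\gamma\in(0,1/2)$. All constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\gamma$. The frame has $N$ columns and $P$ rows, with $F=NP$ and $\gamma\le N/P\le1/\gamma$. An FOV is a block of $a_1$ cyclically consecutive columns and $a_2$ consecutive rows, where $a_1/N$ and $a_2/P$ lie in $[\gamma,1-\gamma]$. For instance, a $100^\circ\times100^\circ$ block on a frame with $N=2P$ allows $\gamma=1/4$. Let $\mathcal W$ be the set of FOVs.

A \emph{cache} is a set $C$ of at most $k$ tiles, and its hit set is $H(C)=\{W\in\mathcal W:W\subseteq C\}$. Requests at BS $b$ follow an arbitrary unknown distribution $\mathcal D_b$ on $\mathcal W$. The loss is the miss probability
\[
\mathcal L_b(C)=1-\mathcal D_b(H(C)).
\]
This differs from the loss in~\cite{source}, which is a sum over tiles, and the difference matters. If the loss is the fraction of requested tiles that are missing, it suffices to estimate the probabilities $\mathcal D_b\{W\ni f\}$ uniformly over tiles $f$. These events have bounded VC dimension, so $O(\epsilon^{-2}\log 2B)$ requests suffice for every architecture below. Our loss models deadlines under which one missing tile makes the frame late.

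Let $\Lambda$ be a nonempty closed convex subset of the simplex $\Delta_B$. As in~\cite{source,mohri}, the fair objective is
\begin{equation}\label{eq:obj}
\theta=\max_{\mathbf w\in\Lambda}\sum_{b=1}^Bw_b\mathcal L_b .
\end{equation}
We compare three architectures.
\begin{itemize}
\item \emph{Personalized:} BS $b$ stores its own cache $C_b$, and $\mathcal L_b=\mathcal L_b(C_b)$.
\item \emph{Common:} all BSs store one cache $C$, and $\mathcal L_b=\mathcal L_b(C)$.
\item \emph{Time-shared:} all BSs use one distribution $\pi$ over caches, and $\mathcal L_b=\mathbb E_{C\sim\pi}\mathcal L_b(C)$.
\end{itemize}
Let $\theta^*$ be the minimum of~\eqref{eq:obj} within the architecture under consideration. A learner sees $m$ independent requests from every BS and may pool them in any way. It is \emph{$(\epsilon,\delta)$-PAC} if, for all $\mathcal D_1,\dots,\mathcal D_B$, its output has $\theta\le\theta^*+\epsilon$ with probability at least $1-\delta$. We seek the smallest such $m$. Below, $\widehat{\mathcal D}_b$ is the empirical distribution at BS $b$, and $\mathcal Dg$ is the mean of a function $g$ under $\mathcal D$.

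\section{MSPC Algorithm}
The multiscale pessimistic caching (MSPC) algorithm describes a candidate cache at several resolutions. It charges the candidate for each observed request on which consecutive descriptions disagree. Three definitions are needed.

\begin{defn}[Description length]
For $x>0$, let $\Psi(x)=x\log(1+\sqrt F/x)$.
\end{defn}
The function $\Psi$ is increasing, $\Psi(\lambda x)\le\lambda\Psi(x)$ for $\lambda\ge1$, and $\min\{x,\sqrt F\}\lesssim\Psi(x)\le\sqrt F$.

\begin{defn}[Chain]
Let $\mathcal G_0,\dots,\mathcal G_r$ be families of subsets of $\mathcal W$. A chain is a sequence $\mathbf H=(H_0,\dots,H_r)$ with $H_j\in\mathcal G_j$, such that $C(\mathbf H)=\bigcup_{W\in H_r}W$ has at most $k$ tiles. We put $H_{-1}=\emptyset$ and $\mathcal G_{-1}=\{\emptyset\}$.
\end{defn}

\begin{defn}[Penalized loss]
Given weights $\eta_j\in(0,1/2]$ with $\sum_j\eta_j\le1$, let
\[
\tilde\ell_{\mathbf H}(W)=\mathbf 1\{W\notin H_r\}+\sum_{j=0}^r\eta_j\mathbf 1\{W\in H_j\triangle H_{j-1}\}.
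\]
\end{defn}

The families come from the following lemma. The sets $Z_i$ are the candidates for eviction, and the sets $A_j$ are outward roundings of the hit set.

\begin{lemma}[Rounding and eviction]\label{lem:geo}
There is an integer constant $K\ge1$ with the following property. For every integer $q\ge1$ and every cache $C$, one can choose a number $\tau\ge0$, tile sets $Z_1,\dots,Z_q$, a partition of $\mathcal W$ into at most $K\min\{q,\sqrt F\}$ types, and sets $\mathcal W\supseteq A_0\supseteq A_1\supseteq\dots\supseteq H(C)$ such that:
\begin{itemize}
\item[(a)] $|Z_i\cap C|\ge\tau$ for all $i$. Each $W\in H(C)$ meets at most $K$ of the $Z_i$, each tile lies in at most four of them, and at most $K\sqrt F$ of them are nonempty.
\item[(b)] The FOVs in $A_j$ of any one type together cover at most $K2^{-j}\tau$ tiles outside $C$.
\item[(c)] As $C$ varies, the tuple $(Z_i)$ and the partition take at most $e^{K\Psi(q)}$ values, and $A_j$ takes at most $e^{K\Psi(2^jq)}$ values.
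\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:geo}.\end{IEEEproof}

\subsection{Theoretical Guarantees \& Proposed Algorithm}
\begin{theorem}[PAC bound]\label{thm:up}
There is a constant $c$ such that, for all $F,k,B,\Lambda$ and $\epsilon,\delta\in(0,1/2]$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-PAC in the following cases.
\begin{itemize}
\item[(i)] The architecture is personalized or time-shared, and
\[
m\ge c\left[\frac{\log(1+\epsilon F^{1/4})}{\epsilon^3}+\frac{\log(B/\delta)}{\epsilon^2}\right].
\]
\item[(ii)] The architecture is common, and
\[
m\ge c\left[\frac{B}{\epsilon^3}\log\Big(1+\frac{\epsilon\sqrt F}{B}\Big)+\frac{\log(B/\delta)}{\epsilon^2}\right]\log^2\frac1\epsilon .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:up}.\end{IEEEproof}

\begin{remark}
No $\epsilon$-cover of $\Lambda$ is needed, and the output never exceeds the capacity. In the personalized case the BSs do not communicate.
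\end{remark}

\begin{algorithm}[h]
\caption{MSPC Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Before seeing any data, fix $r$, $\mathcal G_j$ and $\eta_j$ as in Appendix~\ref{app:up}.
\State \emph{Personalized:} BS $b$ selects a chain minimizing $\widehat{\mathcal D}_b\tilde\ell_{\mathbf H}$.
\State \emph{Common:} select a chain minimizing $\max_{\mathbf w\in\Lambda}\sum_bw_b\widehat{\mathcal D}_b\tilde\ell_{\mathbf H}$.
\State \emph{Time-shared:} select a distribution over chains minimizing $\max_{\mathbf w\in\Lambda}\sum_bw_b\mathbb E_{\mathbf H}\widehat{\mathcal D}_b\tilde\ell_{\mathbf H}$.
\State Replace each selected chain $\mathbf H$ by the cache $C(\mathbf H)$.
\end{algorithmic}
\end{algorithm}

\section{Converse Results}
We now compare MSPC with all possible learners. In particular, the next theorem covers every rule for weighting the data of other BSs.

\begin{theorem}[Converse]\label{thm:low}
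There are constants $F_0,\epsilon_0>0$ such that the following holds for $F\ge F_0$, $\epsilon\le\epsilon_0$, $\Lambda=\Delta_B$ and every capacity with $(1+\gamma)a_1a_2\le k\le(1-\gamma)F$.
\begin{itemize}
\item[(i)] Every $(\epsilon,1/16)$-PAC learner for the personalized or time-shared architecture has
\[
m\gtrsim\frac{\log(1+\epsilon F^{1/4})}{\epsilon^3}+\frac{\log B}{\epsilon^2}.
\]
\item[(ii)] If $B\ge2$, every $(\epsilon,1/16)$-PAC learner for the common architecture has
\[
m\gtrsim\frac{B}{\epsilon^3}\log\Big(1+\frac{\epsilon\sqrt F}{B}\Big)+\frac{\log B}{\epsilon^2}.
\]
The first term is necessary even if $\mathcal D_2,\dots,\mathcal D_B$ are known.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:low}.\end{IEEEproof}

For $F\ge(B/\epsilon)^5$, the two theorems give the factor $B$ announced in the introduction. There is also a large gap with just two BSs. When $B=2$ and $\epsilon\le F^{-1/2}$, personalized caches need $\Theta(F^{1/4}/\epsilon^2)$ requests, while a common cache needs $\Omega(F^{1/2}/\epsilon^2)$. The next two remarks are proved at the end of Appendix~\ref{app:low}.

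\begin{remark}\label{rem:vc}
Under the hypotheses of Theorem~\ref{thm:low}, the class of hit sets has VC dimension $\Omega(\sqrt F)$. Uniform convergence over all caches, on which Rademacher bounds such as those of~\cite{source,mohri} rest, therefore needs $\Omega(\sqrt F/\epsilon^2)$ requests in the worst case.
\end{remark}

\begin{remark}\label{rem:disc}
A common cache needs $\Omega(\Psi(B)/\epsilon)$ requests per BS even if all discrepancies $v_{b,i}=\max_C|\mathcal L_b(C)-\mathcal L_i(C)|$ are known to be at most $\epsilon/\epsilon_0$. For $2\le B\le\sqrt F$, this is still at least of order $B/\epsilon$.
\end{remark}

\section{Conclusion}
Under a hard capacity and whole-FOV hits, personalization lowers the amount of data that fairness requires, and time sharing does so equally well. The rates for these two architectures are sharp up to constants. For a common cache, a factor $\log^2(1/\epsilon)$ remains open. The results concern worst-case demand, rectangular FOVs and fine tilings, and we have not tested them on traces. MSPC is an exhaustive search, so an efficient implementation is also open.

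\appendices
\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}
\emph{Charts.} Partition the frame into $J=O(1)$ rectangular cells, each with at most $\min\{a_1,N-a_1\}$ columns and $a_2$ rows. A nonempty intersection of an FOV with a cell is then a rectangle containing a corner of the cell. A \emph{chart} is a cell together with one of its four corners. Its coordinates increase away from that corner, and $\le$ denotes the coordinatewise order. For each FOV $W$ and each cell that it meets, fix a chart in which the intersection is $\{f':f'\le f\}$. Call $f$ a \emph{tip} of $W$ in that chart. Write ${\uparrow}I$ for the set of tiles of the cell that dominate some element of $I$.

\emph{Runs.} In a chart, list the minimal uncached tiles with $x$ increasing, and hence $y$ decreasing. A \emph{run} $I$ is a nonempty set of consecutive tiles of this list. Let $\operatorname{box}(I)$ be its bounding box, and put $g(I)=|\operatorname{box}(I)\setminus{\uparrow}I|$. A tile of $\operatorname{box}(I)$ dominates no listed tile outside $I$, so the tiles counted by $g(I)$ belong to $C$. Disjoint runs of one chart have boxes with disjoint column ranges and disjoint row ranges. Runs of different charts are regarded as disjoint.

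Let $\tau$ be the least nonnegative integer for which there are no $q$ pairwise disjoint runs with $g>\tau$. If $\tau=0$, let all $Z_i$ be empty. Otherwise, let the $Z_i$ be the boxes of $q$ disjoint runs with $g\ge\tau$, ordered by chart and then by column. If an FOV meets three of these boxes in one chart, it contains the middle one, and so contains an uncached tile. Hence each $W\in H(C)$ meets at most $8J$ of the $Z_i$. A tile belongs to four charts, and there are at most $4JN$ disjoint runs. This proves (a).

\emph{Rounding.} Cut each list greedily into runs with $g\le\tau$, called \emph{blocks}. This is possible because a single tile has $g=0$. Consider the odd-numbered blocks that are not last in their chart, each extended by the next tile of the list. These are disjoint runs with $g>\tau$, so there are fewer than $q$ of them. The number $R$ of blocks therefore satisfies $R\le\min\{2q+4J,\,4JN\}$.

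For a block $I$, translate coordinates so that its box is $[0,\bar x]\times[0,\bar y]$. Then $I$ contains $(0,\bar y)$ and $(\bar x,0)$. Let $\Gamma_j$ be the set of integers $n2^e$ with $0\le n<2^{j+1}$ and $e\ge0$. Form $I^j$ by rounding the first coordinate of each point of $I$ up to $\Gamma_j\cup\{\bar x\}$, and the second up to $\Gamma_j\cup\{\bar y\}$. Each coordinate grows by a factor of at most $1+2^{-j}$, and the two end points are fixed. Thus
\[
X_I^j:={\uparrow}I\setminus{\uparrow}I^j\subseteq[0,\bar x)\times[0,\bar y).
\]
The points of $\mathbb R_{\ge0}^2$ that dominate no point of $I$ form a region of area $g(I)$. The corresponding region for $I^j$ lies in its dilate by $1+2^{-j}$. Consequently
\begin{equation}\label{eq:excess}
|X_I^j|\le\big((1+2^{-j})^2-1\big)g(I)\le3\cdot2^{-j}\tau .
\end{equation}
Let $A_j$ consist of the FOVs having no tip in ${\uparrow}I^j$ for any block $I$ of that tip's chart. Since ${\uparrow}I^j\subseteq{\uparrow}I^{j+1}\subseteq{\uparrow}I$, these sets decrease and contain $H(C)$.

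\emph{Types.} The type of $W$ is the set of blocks whose column range contains the first or the last column of $W$. It has at most $8J$ elements. It depends only on the horizontal position of $W$, and it changes at most $4R$ times as $W$ slides around the frame. So there are at most $\min\{4R+1,N\}$ types.

Let $W\in A_j$ contain an uncached tile $f'$, and let $f\ge f'$ be the tip of $W$ in that cell. Some block $I$ of the tip's chart has $f'\in{\uparrow}I$. As $f\notin{\uparrow}I^j$, both $f$ and $f'$ lie in $X_I^j$. The first coordinate of $f$ is below $\bar x$, so the next tile in its row lies in the cell but not in $W$. Hence $f$ is in the first or last column of $W$, and $I$ belongs to the type of $W$. By~\eqref{eq:excess}, the FOVs in $A_j$ of one type cover at most $24J2^{-j}\tau$ uncached tiles. This proves (b).

\emph{Counting.} The boxes of disjoint runs in a chart are determined by the four sets of coordinates of their sides. The $Z_i$ and the boxes of the blocks are therefore determined by $O(q)$ marks among $O(\sqrt F)$ positions. This leaves $e^{O(\Psi(q))}$ possibilities, and the boxes determine the types.

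Given the boxes, ${\uparrow}I^j$ is determined by the two sets of coordinates of its minimal elements. Since $|\Gamma_j\cap[0,x]|\lesssim1+2^j\log(1+2^{-j}x)$, all these sets can be specified with
\[
O\Big(R+2^j\sum_I\big[\log(1+2^{-j}\bar x_I)+\log(1+2^{-j}\bar y_I)\big]\Big)
\]
bits. There are $O(q)$ summands, $\sum_I(\bar x_I+\bar y_I)\lesssim\sqrt F$, and $R\lesssim\Psi(q)$. Jensen's inequality bounds the display by $O(\Psi(2^jq))$, which proves (c).

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
\subsection{A bound for all chains}
Choose $u_j\ge\log(|\mathcal G_j||\mathcal G_{j-1}|2^{j+2}B/\delta)$, and put $\mathcal E=\sum_{j=0}^ru_j/(\eta_jm)$. Let $g_j=\mathbf 1_{H_{j-1}}-\mathbf 1_{H_j}$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$,
\[
\mathcal D_b\exp(-\eta_jg_j-\eta_j^2g_j^2)\le\exp(-\eta_j\mathcal D_bg_j).
\]
By Markov's inequality,
\[
\mathcal D_bg_j\le\widehat{\mathcal D}_b(g_j+\eta_jg_j^2)+\frac{u_j}{\eta_jm}
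\]
except with probability $e^{-u_j}$. Take a union bound over $b$, $j$, $H_j$ and $H_{j-1}$, and use $\mathbf 1\{W\notin H_r\}=1+\sum_jg_j(W)$. With probability at least $1-\delta/2$, all BSs and all chains satisfy
\[
\mathcal L_b(C(\mathbf H))\le\widehat{\mathcal D}_b\tilde\ell_{\mathbf H}+\mathcal E .
\]
Let $\tilde\theta^*$ be the optimum of~\eqref{eq:obj} in the given architecture, with chains in place of caches and $\mathcal D_b\tilde\ell_{\mathbf H}$ in place of $\mathcal L_b(C)$. Fix a minimizer. As $0\le\tilde\ell\le2$, Hoeffding's inequality bounds its $B$ empirical losses with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, the output of MSPC has
\begin{equation}\label{eq:master}
\theta\le\tilde\theta^*+\mathcal E+\sqrt{2\log(2B/\delta)/m}.
\end{equation}

\subsection{Personalized and time-shared caches}
Let $r=\lceil\log_2(8/\epsilon)\rceil$. For each $j\le r$, apply Lemma~\ref{lem:geo} with $q=K2^j$, and put $l=\lceil\log_2(K^2q)\rceil$. Let $\mathcal G_j$ consist of the sets
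\[
\{W\in A_l:W\cap Z_i=\emptyset\},
\]
over all caches $C$ and all $i\le q$. By (a) and (b), the FOVs of such a set cover at most $|C|-\tau+Kq\cdot K2^{-l}\tau\le k$ tiles. By (a) and (c), $\log|\mathcal G_j|\lesssim\Psi(4^j)$.

Let $\mathcal D$ be any distribution on $\mathcal W$, let $C$ be an optimal cache for it, and write $H=H(C)$. Averaging over $i$ in (a) gives $H_j\in\mathcal G_j$ with $\mathcal D(H\setminus H_j)\le K/q=2^{-j}$. The FOVs of $H_j$ fit in a cache, so optimality of $C$ gives $\mathcal D(H_j)\le\mathcal D(H)$. The approximation is therefore two-sided: $\mathcal D(H_j\triangle H)\le2^{1-j}$. It follows that $\mathcal D(H_j\triangle H_{j-1})\le6\cdot2^{-j}$, which is trivial for $j=0$. The resulting chain satisfies
\begin{equation}\label{eq:single}
\mathcal D\tilde\ell_{\mathbf H}\le\min_C\big[1-\mathcal D(H(C))\big]+2^{-r}+6\sum_j2^{-j}\eta_j .
\end{equation}

Take $u_j=c'\Psi(4^j)+\log(2^{j+2}B/\delta)$ with a large constant $c'$, and $\eta_j=\sqrt{2^ju_j/m}$. Then $\sum_j2^{-j}\eta_j=\mathcal E$. In the personalized case, apply~\eqref{eq:single} to each $\mathcal D_b$. In the time-shared case, the minimax theorem gives $\tilde\theta^*=\max_{\mathbf w\in\Lambda}\min_{\mathbf H}\sum_bw_b\mathcal D_b\tilde\ell_{\mathbf H}$, and we apply~\eqref{eq:single} to $\sum_bw_b\mathcal D_b$. In both cases,
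\[
\tilde\theta^*\le\theta^*+2^{-r}+6\mathcal E .
\]

It remains to bound $\mathcal E$. With $y_j=2^{-j}F^{1/4}$,
\[
\sqrt m\,\mathcal E\lesssim\sum_{j=0}^r\sqrt{2^j\log(1+y_j^2)}+\sqrt{\log(B/\delta)} .
\]
The sum is $O(\sqrt{2^r\log(1+y_r)})$. If $y_r\ge1$, this follows from $\log(1+y_{r-i}^2)\le(2i+2)\log(1+y_r)$. If $y_r<1$, the terms with $y_j\ge1$ total $O(F^{1/8})$ by the same argument. Each remaining term is at most $2^{-j/2}F^{1/4}$, so these also total $O(F^{1/8})$. In this case $2^r\log(1+y_r)\asymp F^{1/4}$, as required.

For $c$ large, the hypothesis on $m$ now gives $\mathcal E\le2^{-r-1}$. The weights are then admissible, since $\sum_j\eta_j\le2^r\mathcal E\le1/2$. The last term of~\eqref{eq:master} is at most $2\mathcal E$, so $\theta\le\theta^*+2^{-r}+9\mathcal E\le\theta^*+\epsilon$. This proves (i).

\subsection{A common cache}
A fair cache need not be optimal for any single distribution, so the two-sided approximation is no longer available. We instead round some types more coarsely, so that the extra hits pay for the penalties. Put
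\[
q=\lceil64K^2B/\epsilon\rceil,\qquad r=\lceil\log_2(64K^3/\epsilon)\rceil,\qquad\eta_j=\frac{2^{j-r}}{2r}.
\]
These weights are admissible, and $\eta_0\le\epsilon/4$. Apply Lemma~\ref{lem:geo} with this $q$ to a cache $C$, and let $t(W)$ be the type of $W$. For an eviction set $U\subseteq\{1,\dots,q\}$ and a level $T_t\in\{0,\dots,r\}$ for each type $t$, define
\[
H_j=\big\{W:\ W\in A_{\min\{j,T_{t(W)}\}},\ W\cap Z_i=\emptyset\text{ for all }i\in U\big\}.
\]
Let $\mathcal G_j$ consist of all these sets, over $C$, $U$ and $(T_t)$. Such a set is determined by the $Z_i$, the types, the nonempty $Z_i$ with $i\in U$, the sets $A_0,\dots,A_j$ and the numbers $\min\{j,T_t\}$. Hence $\log|\mathcal G_j|\lesssim2^j\Psi(q)$, and the smallest choice of $u_j$ gives
\[
\mathcal E\lesssim r2^r\big(r\Psi(q)+\log(B/\delta)\big)/m .
\]
Under the hypothesis on $m$, the last two terms of~\eqref{eq:master} total at most $\epsilon/2$. Fix an optimal common cache $C$. It suffices to find a chain with
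\begin{equation}\label{eq:goal}
\mathcal D_b\tilde\ell_{\mathbf H}\le\mathcal L_b(C)+\epsilon/2\qquad\text{for every }b.
\end{equation}

\emph{Choosing the evictions.} Let $z_{b,i}=\mathcal D_b\{W\in H(C):W\cap Z_i\ne\emptyset\}$. By (a), the polytope
\[
\Big\{x\in[0,1]^q:\sum_iz_{b,i}x_i\le\epsilon/4\text{ for all }b\Big\}
\]
contains the vector with all entries $\epsilon/(4K)$. A vertex maximizing $\sum_ix_i$ has at most $B$ fractional entries. Let $U$ index its entries equal to one. Then $|U|\ge\epsilon q/(4K)-B$, and the evictions destroy hits of mass at most $\epsilon/4$ at each BS.

\emph{Choosing the levels.} First let each $T_t$ be random. It equals $j-1$ with probability $\eta_j$ for $1\le j\le r$, and equals $r$ otherwise. Then $\mathbb E2^{-T_t}\le2^{1-r}$. Consider $\tilde\ell_{\mathbf H}(W)$ without its $j=0$ penalty, which is at most $\eta_0$ and does not depend on the levels.
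\begin{itemize}
\item If $W$ meets an evicted $Z_i$, or $W\notin A_0$, the value is $1$.
\item Otherwise, if $W\in A_r$, the value is $0$. This covers all remaining members of $H(C)$.
\item Otherwise, $W\in A_{j-1}\setminus A_j$ for some $1\le j\le r$. The value is $0$ if $T_{t(W)}<j$, and $1+\eta_j$ if not. Its mean is at most $(1-\eta_j)(1+\eta_j)\le1$.
\end{itemize}
So~\eqref{eq:goal} holds in expectation. These $B$ inequalities are linear in the marginal laws of the $T_t$. Subject to them, minimize $\sum_t\mathbb E2^{-T_t}$. A basic optimal solution has at most $B$ more nonzero variables than there are types, so at most $B$ levels remain random. Set these levels to $0$. By the case list, this increases no value of $\tilde\ell_{\mathbf H}$. We obtain deterministic levels satisfying~\eqref{eq:goal} and $\sum_t2^{-T_t}\le Kq2^{1-r}+B$.

\emph{Capacity.} By (a), the evictions remove at least $|U|\tau/4$ tiles of $C$. Together with (b), this gives
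\[
|C(\mathbf H)|-|C|\le\tau\Big(2K^2q2^{-r}+KB+\frac B4-\frac{\epsilon q}{16K}\Big)\le0,
\]
because $2K^2q2^{-r}$ and $KB+B/4$ are each at most $\epsilon q/(32K)$. Thus $\mathbf H$ is a chain, and (ii) follows.

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Let $s=\lfloor c_0\sqrt F\rfloor$, where the constant $c_0>0$ is small enough that
\[
2s\le\gamma\min\{N,P\},\qquad(a_1+2s)(a_2+2s)\le k,\qquad k+s^2\le F.
\]
Take $F_0$ large enough that $s\ge8$ and $s^2\ge\max\{N,P\}$.

\subsection{A hard family of requests}
\begin{lemma}\label{lem:hard}
Let $p,q,h$ be positive integers with $4pq2^h\le s$, and put $d=pqh$. There are distinct FOVs consisting of $J'$ \emph{base} FOVs with $1\le J'=O(1)$, $2d$ \emph{options} $V_1^\pm,\dots,V_d^\pm$, $2d$ \emph{links}, of which $q$ are called \emph{posts}, and one \emph{decoy}, such that:
\begin{itemize}
\item[(a)] For each $\sigma\in\{\pm1\}^d$, some cache hits all base FOVs, all links and all $V_j^{\sigma_j}$.
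\item[(b)] A cache that hits all base FOVs misses the decoy.
\item[(c)] If a cache hits all base FOVs and posts, and misses $i$ options and $z$ links, then $i+16pz\ge d$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Use coordinates in which the frame is $(s-N,s]\times(s-P,s]$. Put $Q=[1,s]^2$ and $W(x,y)=(x-a_1,x]\times(y-a_2,y]$. For $(x,y)\in Q$, this FOV meets $Q$ in $[1,x]\times[1,y]$ and lies in $Q^+=(-a_1,s]\times(-a_2,s]$.

Let $\xi_1,\dots,\xi_{4d}$ consist of $q$ identical segments. Each segment lists $1,2,4,\dots,2^{h-1}$ in increasing order, with every value repeated $4p$ times. Put
\[
\omega=2^{h-1},\qquad x_t=\sum_{e\le t}\xi_e,\qquad y_t=\sum_{e\ge t}\omega/\xi_e,\qquad W_t=W(x_t,y_t).
\]
All $x_t$ and $y_t$ are below $s$. The $W_t$ with odd $t$ are the options, paired arbitrarily. Those with even $t$ are the links, and the last one of each segment is a post. The decoy is $W(s,s)$.

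The set $Y=Q\cap\bigcup_tW_t$ is the disjoint union of the rectangles
\[
Y_{t,u}=(x_{t-1},x_t]\times(y_{u+1},y_u],\qquad t\le u .
\]
Here $|Y_{t,u}|=\omega\xi_t/\xi_u$. The rectangle $Y_{t,u}$ lies in $W_e$ if $t\le e\le u$, and is disjoint from $W_e$ otherwise.

We next build a set $S$, disjoint from $Q$ and containing $Q^+\setminus Q$, with $|S|=k-|Y|+\omega d$. The required size of $S\cup Q$ lies in $[k,k+s^2]$. Start from the $(a_1+2s)\times(a_2+2s)$ rectangle at the top right corner of the frame. Add rows or columns one at a time until this size is reached or exceeded. The surplus is less than $s^2$. Remove it from the bottom left $s\times s$ square of the rectangle, going upward row by row and from left to right. What remains is a union of three rectangles containing $Q^+$. Deleting $Q$ leaves a union $S$ of six rectangles, each with sides at least $a_1$ and $a_2$. So $S$ is a union of $O(1)$ FOVs, and these are the base FOVs.

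For (a), remove from $S\cup Y$ the rectangles $Y_{t,t}$ of the $d$ unwanted options. Exactly $k$ tiles remain. For (b), note that the decoy contains $Q$ and that $|S\cup Q|>k$.

For (c), call an interval $[t,u]$ missed if $W_t,\dots,W_u$ are all missed. The cache contains $S$ and every $Y_{t,u}$ whose interval is not missed. By the capacity constraint, the ratios $\xi_t/\xi_u$ over missed intervals sum to at least $d$. Single options contribute $i$. Any other missed interval has a missed link at $u$ or $u-1$, which leaves at most $2z$ values of $u$. A missed interval contains no post, so it lies in one segment. Each value of $u$ therefore contributes at most $4p(1+\frac12+\frac14+\cdots)=8p$.
\end{IEEEproof}
If $8pq\le s$ and $h$ is as large as possible, then $d\asymp\Psi(pq)$.

\subsection{Reduction to testing}
For $0\le\beta\le1/2$, let $\mathcal Q_\sigma$ give mass $\mu(1+\beta)$ to each $V_j^{\sigma_j}$ and $\mu(1-\beta)$ to each $V_j^{-\sigma_j}$. It gives mass $16p\mu$ to each link and $\rho=2d\mu$ to each base FOV. In the \emph{protected} version, each post receives a further mass $\rho$. Normalization gives $1/\rho=1+16p+J'$, plus $q$ in the protected version.

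The cache of Lemma~\ref{lem:hard}(a) has loss at most $\theta_0=\mu d(1-\beta)$ under $\mathcal Q_\sigma$. For any cache, put $\kappa_j=\mathbf 1\{V_j^-\text{ missed}\}-\mathbf 1\{V_j^+\text{ missed}\}$. If it hits all base FOVs and posts, Lemma~\ref{lem:hard}(c) shows that its loss is
\begin{equation}\label{eq:reg}
\mu\Big(i+16pz-\beta\sum_j\sigma_j\kappa_j\Big)\ \ge\ \theta_0+\mu\beta\sum_j(1-\sigma_j\kappa_j).
\end{equation}
The right side is at most $\rho$. In the protected version, it therefore bounds the loss of every cache from below. By averaging, it does so for every distribution over caches as well, with $\kappa_j\in[-1,1]$.

Suppose $\epsilon\le\rho/32$, and set $\beta=16\epsilon/\rho$, so that $\mu\beta=8\epsilon/d$. Whenever this lower bound applies and the loss is at most $\theta_0+\epsilon$, the signs of the $\kappa_j$ recover $\sigma$ with at most $d/8$ errors. If this happens with probability $15/16$, the expected number of errors is at most $3d/16$.

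Two distributions differing in one sign have Kullback--Leibler divergence $2\mu\beta\log\frac{1+\beta}{1-\beta}\le8\mu\beta^2$. Suppose that only BS $1$ depends on $\sigma$, that $\mathcal D_1=\mathcal Q_\sigma$, and that $\sigma$ is uniform. If $8m\mu\beta^2\le1/2$, Pinsker's inequality shows that every estimator gets each sign wrong with probability at least $1/4$. This contradicts the bound $3d/16$, so recovery requires
\begin{equation}\label{eq:assouad}
m\gtrsim\rho d/\epsilon^2 .
\end{equation}

\subsection{The first terms}
For (i), take $p=q=\lfloor c_1\min\{1/\epsilon,F^{1/4}\}\rfloor$ and maximal $h$, and use the protected version. For suitable constants $c_1,\epsilon_0,F_0$, we have $q\ge1$, $8q^2\le s$ and $\epsilon\le\rho/32$. Let $\mathcal D_1=\mathcal Q_\sigma$, and let every other BS always request a fixed base FOV. Then $\theta^*\le\theta_0$, so a PAC learner must satisfy~\eqref{eq:assouad}. Since $\rho\asymp1/q$,
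\[
m\gtrsim\frac{\Psi(q^2)}{q\epsilon^2}\asymp\frac{\log(1+\epsilon F^{1/4})}{\epsilon^3}.
\]

For (ii), the other BSs protect the posts. Take $p=1$,
\[
q=\min\big\{(B-1)\lfloor1/(4\epsilon)\rfloor,\ \lfloor s/8\rfloor\big\},
\]
and maximal $h$. Let $\mathcal D_1$ be the unprotected $\mathcal Q_\sigma$, so that $\rho\asymp1$. Distribute the posts among BSs $2,\dots,B$, with at most $1/(4\epsilon)$ for each. Each of these BSs puts mass $2\epsilon$ on each of its posts, mass $\theta_0$ on the decoy, and the rest on a base FOV. These distributions do not depend on $\sigma$, and Lemma~\ref{lem:hard}(a) gives $\theta^*\le\theta_0$.

Consider a common cache with $\theta\le\theta_0+\epsilon$. It hits all base FOVs, because BS $1$ would otherwise have loss at least $\rho>\theta_0+\epsilon$. It therefore misses the decoy. It then hits every post, because the owner of a missed post would have loss at least $\theta_0+2\epsilon$. So~\eqref{eq:reg} applies to BS $1$, and~\eqref{eq:assouad} gives
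\[
m\gtrsim\Psi(q)/\epsilon^2\asymp\Psi(B/\epsilon)/\epsilon^2,
\]
which is the first term of (ii).

\subsection{The term $\epsilon^{-2}\log B$}
Take $p=q=h=1$ and the protected version, so that $d=1$ and $\mu\asymp1$.

In the personalized case, let $\mathcal D_b=\mathcal Q_{\sigma_b}$ with independent uniform signs. A successful output reveals all $B$ signs. By independence and the Bretagnolle--Huber inequality~\cite{tsybakov}, this has probability at most $(1-\frac14e^{-8m\mu\beta^2})^B$. Reaching $15/16$ forces $8m\mu\beta^2\ge\log B$.

In the other two cases, let $\mathcal Q_0$ be the distribution with $\beta=0$, and put $\lambda=8\epsilon$. One uniformly random BS requests $V_1^\sigma$ with probability $\lambda$, and otherwise draws from $\mathcal Q_0$. All other BSs draw from $\mathcal Q_0$. Then $\theta^*\le\mu$.

For a fixed cache, average the loss of the exceptional BS over $\sigma=\pm1$. If the cache misses an option, this average is at least $(1-\lambda)\mu+\lambda/2$. If not, it misses a link or a base FOV by Lemma~\ref{lem:hard}(c), and the average is at least $2(1-\lambda)\mu$. Both values are at least $\mu+2\epsilon$ when $\epsilon_0$ is small. So no distribution over caches succeeds for both signs, and the two laws of the data must have total variation distance at least $7/8$.

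Each of these laws has $\chi^2$-divergence
\[
\frac{(1+\lambda^2(1/\mu-1))^m-1}{B}
\]
from $\mathcal Q_0^{\otimes mB}$. Total variation is at most $\frac12\sqrt{\chi^2}$, so this quantity is at least $49/64$. Hence $m\gtrsim\epsilon^{-2}\log B$, and Theorem~\ref{thm:low} is proved.

\subsection{The two remarks}
For Remark~\ref{rem:vc}, take $p=h=1$ and $q=\lfloor s/8\rfloor$. By Lemma~\ref{lem:hard}(c), the cache in Lemma~\ref{lem:hard}(a) misses every $V_j^{-\sigma_j}$. Thus $V_1^+,\dots,V_q^+$ are shattered.

For Remark~\ref{rem:disc}, build the instance used for the first term of (ii) at accuracy $\epsilon_0$, and put $v=\epsilon/\epsilon_0$. Let each BS follow its distribution with probability $v$, and request one fixed base FOV otherwise. All discrepancies are then at most $v$, and the optimum is at most $v\theta_0$. An $\epsilon$-optimal cache has objective at most $\theta_0+\epsilon_0$ in the original instance, so it recovers the signs as before. The Kullback--Leibler divergences are multiplied by $v$, which gives $m\gtrsim\Psi(B/\epsilon_0)/(v\epsilon_0^2)\asymp\Psi(B)/\epsilon$.

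\end{document}
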